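# The Price of Compromise: Optimal Security Bounds for Learning in Repeated General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Crandall and Goodrich (2005) proved that their algorithm M-Qubed falls short of the minimax value by $o(t)$ in total over $t$ stages. They also observed experimentally that it compromises in self play. We determine how small this loss can be for a learner that knows only its own payoffs and provably compromises. For two players with at most $k$ actions each, we give a learner whose total expected loss is $O(k)$ against any associate, over any interval of time. In self play it converges to a Pareto efficient outcome in every game. This outcome is the Nash bargaining solution whenever both players can gain. We prove that a loss of order $k$ is necessary. With three or more players no finite loss bound is possible, but any bound that tends to infinity can be met.

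## 1. Introduction

An agent that meets an unfamiliar associate in a repeated game must protect itself. It must also find out whether the two of them can do better together. These aims conflict, because an agent reveals its wishes only through its actions, and informative actions may be costly.

Crandall and Goodrich (2005) called the two aims the *security* and *compromise/cooperate* (C/C) properties. Their main theorem says that M-Qubed's average payoff is at least the minimax value in the limit. It gives no rate, and the C/C property is supported by experiments. Since the minimax strategy alone never loses in expectation, the substantive question is how much security is compatible with compromise.

We answer this question in their information model. Loss is measured in units of the agent's payoff range.

- A new two-player learner, BLB (Bounded-Loss Bargainer), improves the loss from $o(t)$ to $O(k)$, independent of time. Its self play is provably efficient in every game (Theorem 1).
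- Every secure learner that compromises with probability bounded away from zero has worst-case loss $\Omega(k)$ (Theorem 2).
- With three or more players, a learner that compromises must have unbounded loss, but the loss can grow arbitrarily slowly (Theorem 3).

## 2. Definitions

There are $n\ge2$ players. Player $i$ has $k_i\ge2$ actions and a real payoff matrix $R_i$. Let $k=\max_i k_i$. We call a joint action a *cell*, and extend matrices linearly to measures on cells. The minimax value is
$$m_i=\max_{\pi_i}\min_{a_{-i}}R_i(\pi_i,a_{-i}).$$
Let $\pi_i^m$ be the first pure maximizer if there is one, and the lexicographically first maximizer otherwise.

The *surplus* of player $i$ is
$$u_i=\frac{R_i-m_i}{\max R_i-\min R_i},$$
with $u_i=0$ if $R_i$ is constant. Its entries lie in an interval of length 1 containing 0. If $a^\tau$ is the cell played at stage $\tau$, the accumulated loss is $L_i^t=-\sum_{\tau\le t}u_i(a^\tau)$.

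Each player knows its own matrix and observes all actions. Players and actions are numbered in a commonly known way. There is no other communication. A *learner* assigns a behavior strategy to each player index and own payoff matrix, with action probabilities that are Borel functions of the matrix. In *self play* everyone uses the same learner. Arbitrary associates may collude and may know everything except the outcomes of the agent's current and future random draws.

Following Crandall and Goodrich, a game is *non-competitive* if some distribution $\rho$ on cells has $u_i(\rho)>0$ for all $i$. Its *Nash bargaining solution* $\nu$ is the positive vector $u(\rho)$ with the largest product of coordinates (Nash, 1950).

## 3. Motivation

### 3.1. Bargaining with Private Payoffs

When both matrices are known, the bargaining solution can be computed before play (Littman & Stone, 2003). Private payoffs make even the existence of a compromise costly to establish.

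Suppose that one cell gives surpluses $(x,-y)$ and another gives $(-1,1)$, up to scale. Suppose also that each player can opt out and that miscoordination is penalized. A compromise exists exactly when $x>y$. If the players compare $x$ and $y$ by paying for each digit, they pay forever when $x=y$.

There is a cheaper test. Each player tries to alternate between the two cells in the pattern that makes it break even. The patterns agree forever only if $x=y$, and losses stay bounded while they agree. BLB extends this idea to all games.

### 3.2. Implications

We use the following quantitative forms of the two properties.

**Property 1 (Security).** A learner is *secure* if $\limsup_t L_i^t/t\le0$ almost surely against all associates. It has *loss bound* $B$ if $E[L_i^t]\le B$ for all $t\ge0$ and all associates.

The expectation is needed. Against a fair coin in matching pennies, every learner's realized loss is a random walk.

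**Property 2 (Compromise).** A play *compromises* if every player's average surplus has a positive lower limit. A learner *compromises with probability $\xi$* if self play compromises with probability at least $\xi$ in every non-competitive game of the given size.

Our lower bounds assume only this weak form of compromise. Our algorithms reach $\nu$ with probability one.

### 3.3. Measuring Existing Algorithms

Table 1 lists the closest results. The two with noisy payoffs also solve an estimation problem that is absent here. Powers and Shoham (2005) combine approximate security with self-play guarantees when the whole game is known. Roman et al. (2021) study the tension between bounded risk and cooperation in social dilemmas with a known cooperative action. We are not aware of an earlier proof that bounded loss and compromise are compatible in all two-player games with private payoffs.

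| Work | Payoff information | Loss | Compromise in self play |
|---|---|---|---|
| Crandall & Goodrich (2005; 2011) | Own | $o(t)$ | Experimental |
| Ganzfried & Sandholm (2015) | Known zero-sum game | $0$ | Not addressed |
| Tossou et al. (2019) | Both, noisy | $\tilde O(t^{2/3})$ | Proved |
| Roman et al. (2021) | Known social dilemma | Constant | Studied for social dilemmas |
| Zhang (2026) | Own, noisy | Polylogarithmic, game dependent | Not addressed |
| BLB | Own | $O(k)$, optimal | Proved for all two-player games |

*Table 1. Guarantees of related learners.*

Several of our tools are borrowed. The guard below adapts the risk accounting of McCracken and Bowling (2004) and Ganzfried and Sandholm (2015). Treating play as communication follows Conitzer and Sandholm (2004) and Hart and Mansour (2010). Coding by silence (Dhulipala et al., 2010) and balanced schedules (Tijdeman, 1980) are standard. Our lower bounds adapt the cut-and-paste idea of communication complexity (Bar-Yossef et al., 2004).

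## 4. The BLB Algorithm

BLB consists of a *protocol*, which proposes strategies, and a *guard*, which may change them. We describe the protocol as two copies would run it. If the associate's actions do not fit the current step, or the guard changes a proposal, all later proposals come from a fallback learner. The fallback is arbitrary and may be M-Qubed.

A quantity is *public* if it is determined by the history. Choices made from public data follow a fixed tie-breaking rule, so they are public too.

### 4.1. The Guard

Let $\pi_i^t$ be the mixed action used at stage $t$. Define the *accounted surplus* and the *debt* by
$$y_i^t=u_i(\pi_i^t,a_{-i}^t),\qquad D_i^0=0,\qquad D_i^t=\max\{0,D_i^{t-1}-y_i^t\}.$$
Given a nondecreasing allowance $g\ge0$, the guard accepts the proposal if $D_i^{t-1}+1\le g(t)$. Otherwise it plays $\pi_i^m$. BLB uses $g(t)=Ck$ for an absolute constant $C$.

### 4.2. Communicating through Play

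**Levels.** The *level-$j$* matrix is $v_i^j=2^{-j}\lfloor2^ju_i\rfloor$, so that
$$v_i^j\le v_i^{j+1}\le u_i<v_i^j+2^{-j}.$$
Publishing it takes $j+2$ bits per cell, and each further level takes one more. Level $j$ *certifies* if some distribution $\rho$ has $v_i^j(\rho)>0$ for all $i$. A game is non-competitive exactly when all sufficiently high levels certify.

**Reduction.** Any nonnegative combination of finitely many points in $\mathbb R^n$ is weakly dominated by a combination of at most $n$ of them with the same total weight. To see this, normalize, move in the direction $(1,\dots,1)$ to the boundary of the convex hull, and apply Carathéodory's theorem in a supporting hyperplane.

**Schedules.** At its $t$th stage, the *schedule* of a distribution $\rho$ plays the cell $c$ that maximizes $t\rho(c)$ minus the number of its earlier plays of $c$.

**Circuits.** A *circuit* consists of cells $c_1,c_1',c_2,c_2',p,q$ and numbers $\alpha,\beta\ge0$. The cells $c_i$ and $c_i'$ must differ in player $i$'s action and agree in the other's. Other coincidences are allowed. The *weight* is $\alpha+\beta$, and the *value* under a matrix $f$ is
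$$f(c_1)+f(c_1')+f(c_2)+f(c_2')+\alpha f(p)+\beta f(q).$$

**Exchanges.** Given a public circuit and a public $\varepsilon\in(0,1]$, let $J=\lfloor\varepsilon^{-1/3}\rfloor$. Dirichlet's approximation theorem gives integers $1\le r\le J^2$ and $n_p,n_q\ge0$ with
$$|r\alpha-n_p|<1/J,\qquad |r\beta-n_q|<1/J.$$
Form a multiset from $r$ copies of each of $c_1,c_1',c_2,c_2'$, together with $n_p$ copies of $p$ and $n_q$ copies of $q$.

An *$\varepsilon$-exchange* plays this multiset. First $c_1,c_1'$ are played in an order chosen by player 1. Then $c_2,c_2'$ are played in an order chosen by player 2. Any remaining cells are played by the schedule of their empirical distribution. Each player thus sends one bit.

The opening will fix a public number $H\ge4$. Set $\varepsilon_j=3H2^{-j}$, and let $j_0$ be the least nonnegative integer such that
$$5k^2\sum_{j\ge j_0}\varepsilon_j^{1/3}\le1. \tag{1}$$
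Then $j_0=O(\log(Hk))$, and $\varepsilon_j\le1$ for $j\ge j_0$.

### 4.3. The Opening

Let $a_i^*$ be the most probable action of $\pi_i^m$, and let $\eta_i=1-\pi_i^m(a_i^*)$. In three stages, each player plays $a_i^*$, announces whether $\eta_i=0$, and plays a best reply to $a_{-i}^*$.

Let $z_i$ be the public cell formed by $a_i^*$ and the best reply to it. We have $u_i(a_i^*,b)\ge-\eta_i$ for every $b$, and a best reply always has nonnegative surplus. Hence $z_i$ gives both players at least $-\eta_i$.

**Pure case: some $\eta_i=0$.** Let $z=z_i$. A player *signals* a positive integer by remaining at $z$ for that many stages and then changing its action once.

Each player signals an integer $e_i\ge0$ such that its nonzero surpluses have magnitude at least $2^{-e_i}$. Set
$$\mu=2^{-\max(e_1,e_2)},\qquad H=32/\mu^2.$$
Each player then signals $v_i^{j_0}$, encoded as one integer. Since $2^{-j_0}\le\mu^2/96$, the signs of all surpluses are now public.

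If some player $i$ has no positive surplus, the other player signals its favorite cell among those with $u_i=0$. That cell is then played forever.

**Mixed case: $\eta_1,\eta_2>0$.** The players take four steps.

1. Each plays its second most probable action $a_i'$. Then, in turn, player $i$ plays $a_i^*$ for $N_i=\lfloor1/\eta_i\rfloor$ stages and $a_i'$ once, while the other plays its minimax strategy. Let $N=\max_iN_i$, and let $z=z_i$ for a maximizing $i$. Set
$$H=2Nk^2,\qquad \zeta=(Nk)^{-c_0},$$
where $c_0$ is a large absolute integer.

2. Messages are now sent in *pulses*. A pulse consists of $N$ stages at $z$, in at most one of which the speaker changes its action. Each player sends $\hat\pi_i$, obtained by rounding the entries of $\pi_i^m$ up to multiples of $\zeta$. Put
$$c_1=c_2=(a_1^*,a_2^*),\qquad c_1'=(a_1',a_2^*),\qquad c_2'=(a_1^*,a_2').$$
Let $\chi$ count these four cells with multiplicity, and let $\sigma=H\hat\pi_1\otimes\hat\pi_2-\chi$.

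3. While $\sigma$ has at least three cells in its support, split the support into three groups of nearly equal size. Each player sends its $\sigma$-average surplus on each group, to accuracy $\zeta$. Apply reduction to the three reported points, weighted by group mass. Rescale $\sigma$ within each group to the new weights.

4. The four cells and the final $\sigma$ form a public circuit. Publish $v^{j_0}$ by $\varepsilon$-exchanges on it, with $\varepsilon=11Hk^2\zeta$.

### 4.4. Searching for a Compromise

**Refinement.** Start at level $j=j_0$. If level $j$ certifies, go to Section 4.5. Otherwise look for a circuit of weight at most $H$ whose values under $v_1^j$ and $v_2^j$ are at least $-\varepsilon_j$. If one exists, publish $v^{j+1}$ by $\varepsilon_j$-exchanges on it, and repeat. If none exists, refinement *stalls*. We will see that this can happen only in the pure case.

**Elimination.** Define the public sets
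$$P=\{c:u_1(c)>0>u_2(c)\},\qquad Q=\{c:u_1(c)<0<u_2(c)\}.$$
For each non-certifying level $j$, the minimax theorem gives a probability vector $\lambda^j\in\mathbb R^2$ with $\lambda^j\cdot v^j(c)\le0$ for all $c$. Let
$$\Lambda_j=\{c\in P\cup Q:\ \lambda^j\cdot v^j(c)\ge-2^{1-j}/\mu\}.$$

After a stall at level $j$, set $\Lambda=\Lambda_j$. If $\Lambda$ ever misses $P$ or $Q$, play $z$ forever. Otherwise run the following *test*.

Each player starts a private balance $w_i=0$. Cycle through the pairs $(p,q)\in(\Lambda\cap P)\times(\Lambda\cap Q)$, making $\ell$ consecutive trials of each pair in the $\ell$th pass. A trial has two stages.

- Player 1 selects $p$ if $w_1<0$, and $q$ otherwise. Player 2 selects $p$ if $w_2>0$, and $q$ otherwise. Each plays its component of the cell it selected.
- They play $z$, except that a player who did not get its selected cell changes its action. Such a change ends the test. If there is no change, each adds its first-stage surplus to $w_i$.

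Suppose that the test ends after $r$ successful trials. The first trial always succeeds, so $r\ge1$. Each player signals a level $j_i$ that is at least the current level and satisfies
$$2^{-j_i}<\frac{\mu^2|w_i|}{8r}\quad\text{if }w_i\ne0. \tag{2}$$
Both then signal their matrices at level $j'=\max(j_1,j_2)$. If this level certifies, go to Section 4.5. Otherwise replace $\Lambda$ by $\Lambda\cap\Lambda_{j'}$ and repeat.

### 4.5. Bargaining

This phase is defined for any $n$. At a certifying level $j$, let $\rho_j$ maximize $\prod_i v_i^j(\rho)$ among distributions for which all factors are positive. By reduction, we may take $\rho_j$ to use at most $n$ cells.

Let $j_*$ be the level at which the phase begins, and let $\gamma=\min_i v_i^{j_*}(\rho_{j_*})$. A *refund* is $\lceil2n/\gamma\rceil$ stages of the schedule of $\rho_{j_*}$.

In epoch $j=j_*,j_*+1,\dots$, play the schedule of $\rho_j$ for $\lceil2^{j/2}\rceil$ stages, followed by a refund. Then publish $v^{j+1}$. This takes one stage per cell, in which every player uses its first two actions as bits. Follow each such stage with a refund.

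## 5. Results

We first analyze BLB, and then show that its loss bound has the best possible order.

### 5.1. Security Property

**Lemma 1.** *For any proposals, any associates, and $s<t$, a guarded player satisfies*
$$E[L_i^t-L_i^s\mid a^1,\dots,a^s]\le g(t).$$
*If $g(t)=o(t)$, the player is secure.*

*Proof.* An accepted proposal raises the debt by at most 1, and $\pi_i^m$ does not raise it. By induction $D_i^t\le g(t)$. Therefore
$$-\sum_{\tau=s+1}^t y_i^\tau\le D_i^t-D_i^s\le g(t).$$
The differences $u_i(a^\tau)-y_i^\tau$ are bounded martingale differences. Taking conditional expectations gives the first claim. The martingale strong law gives the second. ∎

### 5.2. Cooperation and Compromise Property

We analyze self play without the guard, and then show that the guard never intervenes.

The *net loss* of a block of stages is the larger of zero and $\max_i(-\sum_\tau y_i^\tau)$. Its *drawdown* is the supremum of the net losses of its subintervals. Drawdown is subadditive under concatenation. Moreover, if consecutive blocks have drawdown at most $d$ and net losses $b_1,b_2,\dots$, their concatenation has drawdown at most
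$$2d+\sum_l b_l, \tag{3}$$
since an interval cuts at most two blocks.

**Lemma 2.**

*(a) If $\rho$ uses $s$ cells, the first $t$ stages of its schedule give player $i$ a total surplus within $s$ of $t\,u_i(\rho)$. If $t\rho$ is integral, each cell $c$ is played exactly $t\rho(c)$ times.*

*(b) If a circuit has value at least $-\varepsilon$ under $u_1$ and $u_2$, an $\varepsilon$-exchange on it has net loss at most $5\varepsilon^{1/3}$ and drawdown at most 25.*

*Proof.* (a) The quantities maximized by the schedule sum to 1, so the chosen one is positive. By induction, each cell's count after $t$ stages is less than $t\rho(c)+1$, and cells outside the support are never played. The count errors sum to zero, and their positive parts sum to less than $s$. Both claims follow, since $u_i$ has range at most 1.

(b) Each player's total surplus on the multiset is at least
$$-J^2\varepsilon-2/J\ge-5\varepsilon^{1/3}.$$
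The first four stages lose at most 4. The remainder has total surplus at least $-9$ and uses at most six distinct cells. By (a), any interval within it loses at most $9+12$. ∎

**Lemma 3.** *Bargaining has drawdown at most $8n$. Its first $t$ stages have total surplus $t\nu+O(\log t)$, with a constant depending on the game.*

*Proof.* We have $u(\rho_j)\ge v^j(\rho_j)>0$. By Lemma 2(a), each schedule used has net loss at most $n$ and drawdown at most $2n$. A refund gains every player at least $n$. So each schedule or bit stage, together with its refund, has net loss zero and drawdown at most $4n$. Now apply (3).

For large $j$, comparison with a distribution attaining $\nu$ gives
$$\prod_i u_i(\rho_j)\ge\prod_i v_i^j(\rho_j)\ge\prod_i(\nu_i-2^{-j}).$$
The function $F(x)=\sum_i\log x_i$ is 1-strongly concave on $(0,1]^n$, and $\nu$ maximizes it over the positive feasible vectors. Hence
$$\tfrac12\|u(\rho_j)-\nu\|^2\le F(\nu)-F(u(\rho_j))=O(2^{-j}).$$
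Each epoch has a bounded number of refund and bit stages. So the surplus of any initial part of an epoch differs from its length times $\nu$ by $O(1)$. Only $O(\log t)$ epochs begin by stage $t$. ∎

**Lemma 4.** *Refinement has drawdown at most 51. It does not stall at level $j$ if some circuit of weight at most $H$ has value at least $-H2^{-j}$ under $u_1$ and $u_2$.*

*Proof.* Since $u\ge v^j$, Lemma 2(b) applies to each of the at most $k^2$ exchanges at level $j$. The first claim follows from (1) and (3). For the second, replacing $u$ by $v^j$ lowers the circuit's values by at most $(H+4)2^{-j}\le2H2^{-j}$. ∎

**Lemma 5.** *In the mixed case, the opening has drawdown $O(k)$ and refinement never stalls.*

*Proof.* Both $\eta_i$ are at least $1/(2N)$. Thus
$$\pi_i^m(a_i^*)\ge\frac1k,\qquad \pi_i^m(a_i')\ge\frac1{2Nk},$$
and so $H\pi_1^m\otimes\pi_2^m\ge\chi$. Both surpluses of $\pi_1^m\otimes\pi_2^m$ are nonnegative. Applying reduction to $H\pi_1^m\otimes\pi_2^m-\chi$ therefore gives a circuit of weight $H-4$ with nonnegative values. By Lemma 4, refinement never stalls.

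The opening through step 1 has drawdown $O(1)$, because $N_i\eta_i\le1$ and a minimax strategy has nonnegative accounted surplus.

A pulse has drawdown at most 2, since both surpluses at $z$ are at least $-1/N$. It offers player $i$ a choice among $N(k_i-1)+1\ge\sqrt{Nk_i}$ symbols. Sending a number in $[-1,1]$ to accuracy $\zeta$ thus takes
$$O\!\left(\frac{\log(Nk)}{\log(Nk_i)}\right)=O\!\left(\frac{\log k}{\log k_i}\right)$$
pulses. In step 2, player $i$ uses $O(k_i\log k/\log k_i)=O(k)$ pulses.

Each round of step 3 reduces a support of size $s\ge3$ to size at most $s-\lfloor s/3\rfloor\le4s/5$. This step therefore uses $O(\log^2k)=O(k)$ pulses.

The initial $\sigma$ is nonnegative and has mass at most $4H$. It satisfies
$$u_i(\chi+\sigma)\ge-H\big((1+k\zeta)^2-1\big)\ge-3Hk\zeta.$$
A round of step 3 preserves the mass and does not lower the reported totals. It therefore lowers each true total by at most $8H\zeta$. There are at most $k^2$ rounds, so the final circuit has values at least $-11Hk^2\zeta=-\varepsilon$.

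Step 4 uses at most $k^2(j_0+2)$ exchanges. The numbers $H$, $k$ and $j_0$ are bounded by fixed powers of $Nk\ge2$. A large absolute $c_0$ therefore ensures that $5k^2(j_0+2)\varepsilon^{1/3}\le1$. By Lemma 2(b) and (3), step 4 has drawdown at most 51. ∎

In the pure case, call $(p,q)\in P\times Q$ *good* if some mixture of $p$ and $q$ gives both players a positive surplus. The next lemma shows that at most $k$ candidate cells remain when refinement stalls.

**Lemma 6.** *In the pure case, let $j\ge j_0$ be a non-certifying level. Write $\delta=2^{-j}$ and $\lambda=\lambda^j$.*

*(a) We have $|\lambda\cdot u(c)|\le2\delta/\mu$ on $\Lambda_j$, and $\Lambda_j$ contains both cells of every good pair.*

*(b) If $\Lambda_j$ meets both $P$ and $Q$, then $\lambda_1,\lambda_2\ge\mu/4$. If in addition refinement stalls at level $j$, then $|\Lambda_j|\le k$.*

*Proof.* (a) Every cell satisfies $\lambda\cdot v^j(c)\le\lambda\cdot u(c)<\delta$, which gives the first claim.

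Suppose that $f\,u(p)+(1-f)u(q)$ is positive in both coordinates. Then $f>\mu(1-f)$ and $1-f>\mu f$. Taking the inner product with $\lambda$ gives
$$\lambda\cdot u(p)>-\frac{1-f}{f}\,\delta>-\delta/\mu.$$
Hence $\lambda\cdot v^j(p)>-2\delta/\mu$. The same argument applies to $q$.

(b) For $p\in\Lambda_j\cap P$,
$$\lambda_1-(1-\lambda_1)\mu\ge\lambda\cdot u(p)\ge-2\delta/\mu\ge-\mu/2.$$
Thus $\lambda_1\ge\mu/4$. The bound on $\lambda_2$ is symmetric.

If $|\Lambda_j|>k$, two of its cells share a column and two share a row. Use them as $c_1,c_1'$ and $c_2,c_2'$. By symmetry, assume $\lambda_1\ge1/2$. Add a cell of $\Lambda_j\cap P$ or $\Lambda_j\cap Q$, with weight at most $4/\mu$, so that the value under $u_2$ is zero. By (a), the value under $u_1$ is at least
$$-2\left(4+\frac4\mu\right)\frac{2\delta}{\mu}\ge-H\delta.$$
By Lemma 4, refinement does not stall. ∎

**Lemma 7.** *In the pure case, play before bargaining has drawdown $O(k)$. If the game is non-competitive, bargaining begins.*

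*Proof.* A trial succeeds exactly when the players select the same cell. In a successful trial, a positive balance decreases and a negative balance increases. Each balance changes by at most 1, so both stay in $[-1,1]$. A test therefore has drawdown at most 4, even if it never ends. A signal has drawdown at most 1.

When a test ends, either $w_1<0$ and $w_2\le0$, or $w_1\ge0$ and $w_2>0$. Let $W=\max_i|w_i|>0$. Suppose that level $j'$ does not certify and that $\Lambda\subseteq\Lambda_{j'}$. The vector $w$ is a sum of $r$ surplus vectors of cells in $\Lambda$. Lemma 6 and (2) give
$$\frac{\mu W}{4}\le|\lambda^{j'}\cdot w|\le\frac{2r\,2^{-j'}}{\mu}<\frac{\mu W}{4},$$
which is impossible. So every completed test either starts bargaining or shrinks $\Lambda$. By Lemma 6(b) there are at most $k$ tests. Each has drawdown at most 8 together with its four signals. The opening and refinement add $O(1)$.

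Now let the game be non-competitive. Both players have a positive entry, and refinement cannot continue forever. Suppose that it stalls at level $j$.

No cell then has a nonnegative, nonzero surplus vector. Indeed, $v^j$ has the same signs as $u$. If, say, $u_1(c)>0$ and $u_2(c)\ge0$, mixing $c$ with a little of a cell where $u_2>0$ would show that level $j$ certifies. By reduction, some mixture of two cells is positive for both players. These two cells must form a good pair $(p,q)$. By Lemma 6(a), they remain in $\Lambda$ throughout.

If a test never ended, it would contain arbitrarily long runs of trials of $(p,q)$, each changing the balances by at most 2. A limit point $f$ of the frequencies of $p$ in these runs would satisfy
$$f\,u(p)+(1-f)u(q)=(0,0).$$
The first coordinate increases with $f$ and the second decreases, so the pair could not be good. Every test therefore ends, and one of them starts bargaining. ∎

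**Theorem 1.** *There is an absolute constant $C$ such that the following hold in every two-player game.*

*(a) BLB is secure. Against any associate, and for all $0\le s<t$,*
$$E[L_i^t-L_i^s\mid a^1,\dots,a^s]\le Ck.$$

*(b) In self play, the average surplus converges with probability one to a nonnegative Pareto efficient vector. In a non-competitive game, this vector is $\nu$. The error after $t$ stages is $O((\log t)/t)$, with a constant depending on the game.*

*Proof.* Part (a) is Lemma 1. By Lemmas 3, 4, 5 and 7, unguarded self play has drawdown at most $Ck-1$ for a suitable $C$. The debt $D_i^t$ is player $i$'s largest accounted loss over a possibly empty interval ending at $t$. Hence the guard never intervenes. There are three cases.

*Case 1: the game is non-competitive.* Bargaining begins by Lemmas 5 and 7, and Lemma 3 applies.

*Case 2: some player $i$ has $u_i\le0$ everywhere.* Every action in the support of a minimax strategy of $i$ then gives surplus zero against all replies, so the pure case applies. The cell chosen in the opening is the best for the other player among those with $u_i=0$. These cells include $z$. Its surplus vector is therefore nonnegative and Pareto efficient.

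*Case 3: the game is competitive and each player has a positive entry.* The closed cone generated by the finitely many vectors $u(c)$ meets the nonnegative quadrant only at 0. Otherwise, adding a small multiple of a suitable $u(c)$ would produce a positive vector. By compactness of the unit circle, there is a $\kappa$ such that every $x$ in the cone satisfies
$$\|x\|\le\kappa\max(0,-x_1,-x_2).$$
The cumulative surplus lies in this cone. It is bounded below, because the drawdown is finite and all actions after the opening are deterministic. It is therefore bounded, and the average converges at rate $O(1/t)$ to the Pareto efficient vector 0. ∎

### 5.3. A Matching Lower Bound

We use *unanimity games*. Every player has actions $0,\dots,k-1$, and action 0 always pays 0. If everyone plays the same action $a\ne0$, player $i$ receives $x_i(a)\in[-1,1]$. A stage at which the actions differ is a *clash*, and in a clash every nonzero action pays $-1$. Minimax values are 0, and payoff ranges are at most 2.

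Call such a game $G$ *barren* if $\sum_i x_i(a)\le0$ for all $a\ne0$. Fix a secure learner with a finite loss bound in each barren game. Let $P_G$ be its law of self play and $\Phi(G)$ the expected total number of clashes.

In a barren game the total payoff is never positive, and it is at most $-1$ in a clash. A loss bound $B$ therefore implies
$$\Phi(G)\le2nB. \tag{4}$$
Since all players are secure, it also follows that, $P_G$-almost surely, no player's average payoff has a positive lower limit.

**Colors.** Fix $\epsilon>0$. For barren $G$, let $T\ge1$ be the least time after which the expected number of clashes is at most $\epsilon$. The *color* of $G$ records $T$ and the rounded values of all players' action probabilities at histories shorter than $T$. Choose the rounding so fine that profiles with equal rounded values induce laws on the first $T$ stages within $\epsilon/T$ in total variation. There are countably many colors, and the color classes are Borel.

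**Echoes.** Let $G$ and $G'$ be barren games of the same color. A *hybrid* gives each player its matrix from either $G$ or $G'$. Every hybrid has the same rounded probabilities as $G$.

Draw a history $h$ of length $T$ from $P_G$. For each distinct pair of a player and its matrix in $G$ or $G'$, draw an *echo*, independently given $h$. This is the infinite action sequence that the player generates after $h$ when the history always records everyone as having matched its action. For a hybrid $K$, let $F_K$ be the event that the echoes of its players are not all equal. Let $F$ be the event that any two echoes differ.

**Lemma 8.** *We have $\Pr(F_G)\le\epsilon$ and $\Pr(F_{G'})\le2\epsilon$. Every hybrid $K$ satisfies*
$$\Pr(F_K)\le P_K(\text{a clash occurs after }T)+\epsilon.$$
*If some player has the same matrix in $K$ and $G$, then*
$$P_K(\text{play compromises})\le\Pr(F)+\epsilon.$$

*Proof.* Given $h$, generate self play in each hybrid by following its players' echoes through the first clash, and using fresh randomness afterward. This has the correct conditional law, and a clash after $T$ occurs exactly on $F_K$. Drawing $h$ from $P_G$ in place of $P_K$ changes any probability by at most $\epsilon$. This proves the bounds on $F_G$, $F_{G'}$ and $F_K$.

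Outside $F$, the generated plays of $K$ and $G$ coincide. If this play compromises in $K$, the player with the same matrix in both games has a positive lower limit in $G$. That event has probability zero. ∎

**Theorem 2.** *Let $k\ge3$. If a secure learner for $k\times k$ games has loss bound $B$ and compromises with probability $\xi$, then*
$$B\ge\frac{\xi(k-2)}4.$$

*Proof.* Put $d=k-2$. For $x,y\in(0,1)^d$, consider the unanimity game in which action $a\in\{1,\dots,d\}$ pays $(x_a,-y_a)$ and action $k-1$ pays $(-1,1)$. It is barren if $x\le y$. It is non-competitive if $x_a>y_a$ for some $a$: mix actions $a$ and $k-1$ in the ratio $1:(x_a+y_a)/2$.

For $0\le j\le d$, let $S_j$ be the set of games with $x_a<y_a$ for $a\le j$ and $x_a=y_a$ for $a>j$. Regard it as an open subset of $\mathbb R^{d+j}$. We show by induction that
$$Z_j=\{G\in S_j:\ \Phi(G)\ge j(\xi-7\epsilon)\}$$
has positive Lebesgue measure. This is clear for $j=0$.

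Suppose it holds for some $j<d$. Then $Z_j$ has a Borel subset $Z$ of positive measure and a single color. Write its points as $(\omega,s)$, where $s=x_{j+1}=y_{j+1}$ and $\omega$ lists the other parameters. Take $G=(\omega,s)$ and $G'=(\omega,s')$ in $Z$ with $s<s'$, and form two hybrids.

- $K^+$ takes player 1 from $G'$ and player 2 from $G$. It is non-competitive.
- $K^-$ takes player 1 from $G$ and player 2 from $G'$. It lies in $S_{j+1}$.

If the echoes agree within each of $G$, $G'$ and $K^-$, then all four agree. Lemma 8, applied to $K^+$ and then to $K^-$, gives
$$\xi\le\epsilon+\Pr(F_G)+\Pr(F_{G'})+\Pr(F_{K^-})\le5\epsilon+P_{K^-}(\text{a clash occurs after }T).$$
In the first $T$ stages, $G$ has at least $\Phi(G)-\epsilon$ expected clashes, so $K^-$ has at least $\Phi(G)-2\epsilon$. Therefore
$$\Phi(K^-)\ge\Phi(G)+\xi-7\epsilon,$$
and $K^-\in Z_{j+1}$.

The game $K^-$ has parameters $(\omega,s,s')$. By Fubini's theorem, the set of these triples has measure $\frac12\int|Z_\omega|^2\,d\omega>0$, where $Z_\omega$ is the section of $Z$ at $\omega$. This completes the induction.

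Thus $Z_d$ is nonempty, and (4) gives $4B\ge d(\xi-7\epsilon)$. Let $\epsilon\to0$. ∎

### 5.4. Three or More Players

**Theorem 3.** *Let $n\ge3$.*

*(a) Suppose that a secure learner has a finite loss bound in each game with $n+1$ actions per player, where the bound may depend on the game. Then it does not compromise with probability $\xi$ for any $\xi>0$.*

*(b) For every nondecreasing unbounded $g\ge0$, there is a secure learner with $E[L_i^t]\le g(t)$ in all games and against all associates. In self play, its average surplus converges to $\nu$ with probability one in every non-competitive game.*

*Proof.* (a) Consider unanimity games with $x_i(a)=\mathbf 1[a=i]-\theta_i$ for $a=1,\dots,n$. For $0<s<1/n$, let $G_s$ have
$$\theta_1=\tfrac1n+s,\qquad \theta_2=\tfrac1n-s,\qquad \theta_i=\tfrac1n\quad(i\ge3).$$
These uncountably many games are barren. So two of them, $G=G_s$ and $G'=G_{s'}$ with $s<s'$, have the same color.

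Let $K$ take player 2 from $G'$ and all other players from $G$. In $K$, playing each unanimous action $i$ with frequency $\theta_i+(s'-s)/n$ pays every player $(s'-s)/n$. Hence $K$ is non-competitive.

Player 3 has the same matrix, and so the same echo, in $G$ and $G'$. It follows that $F\subseteq F_G\cup F_{G'}$. By Lemma 8, self play in $K$ compromises with probability at most $4\epsilon$. Since $\epsilon$ was arbitrary, the claim follows.

(b) Replace $g(t)$ by $\min\{g(t),\sqrt t\}$ and use the guard. Lemma 1 gives security and the loss bound.

Fix stages $t_1<t_2<\cdots$ with $g(t_r)\ge r$. At these stages, the players publish successive levels, one bit each per stage. At all other stages they play their minimax strategies. Debts before $t_r$ are at most $r-1$, so the guard changes nothing.

In a non-competitive game, some level certifies after a finite number $r$ of bits. The players then use their minimax strategies until $g(t)\ge r+8n+1$, and begin bargaining. By Lemma 3, the guard again changes nothing, and the averages converge to $\nu$. ∎

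### 5.5. Time to Compromise

BLB's signals can take a very long time. Exponential delay is unavoidable for any learner with loss bound $O(k)$, even when payoffs take only three values.

**Proposition 1.** *Suppose that a learner has loss bound $B\ge1$ in all $k\times k$ games with payoffs in $\{-2,0,1\}$. Suppose also that, whenever some cell pays $(1,1)$, self play visits such a cell within $T$ stages with probability at least $1/2$. Then $B\log(kT)=\Omega(k^2)$.*

*Proof.* Deciding with bounded error whether two subsets of an $m$-element set intersect requires $\Omega(m)$ bits of communication (Kalyanasundaram & Schnitger, 1992).

Given $X_1,X_2\subseteq\{1,\dots,k-1\}^2$, let action 0 pay 0. Any other action pays player $i$ the amount 1 if the cell lies in $X_i$, and $-2$ otherwise. Minimax values are 0. Call a stage *active* if its cell is not $(0,0)$. If the sets are disjoint, active stages have total payoff at most $-1$, so their expected number is at most $6B$.

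Two parties can simulate $T$ stages with $O(\log(kT))$ bits per active stage. Each samples and announces the time and action of its next departure from 0, assuming that the other stays at 0. The earliest departures determine the next active cell, and each party says whether that cell lies in its set.

They stop and accept if a common cell appears or if the number of active stages exceeds $60B$. They reject if $T$ stages pass first. Intersecting sets are accepted with probability at least $1/2$, and disjoint sets with probability at most $1/10$. A constant number of repetitions decides intersection with $O(B\log(kT))$ bits. ∎

## 6. Summary and Discussion

We have strengthened the limiting security guarantee of Crandall and Goodrich to a bound that is independent of time, for a learner whose compromise in self play is proved. The optimal worst-case loss is $\Theta(k)$ with two players. With more players it is unbounded, but it may grow as slowly as desired.

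These guarantees concern a new learner, and we do not claim them for unmodified M-Qubed. As with M-Qubed, the compromise result covers self play only, and an associate may gain by acting as though it had different payoffs. Theorems 2 and 3(a) use a continuum of payoffs, while Proposition 1 is a limitation that holds for discrete payoffs as well. We have not tried to minimize the time before bargaining begins. Finding the fastest learner for each loss bound remains open.
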